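# Turn Only When You Must: Tight Limits on the Aggregation Cone in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Restricted SAM (FedRSAM) confines sharpness-aware perturbations to a cone around the previous global update. Its aggregation-sensitivity bound is proportional to a normalized distance $Q$ between this cone and the next update. However, it is not known how small $Q$ can be before convergence suffers. We relate $Q$ to the total turning of the global trajectory and determine, in two high-dimensional settings, how much turning optimization requires.

For smooth non-convex objectives, consider any randomized $T$-round method whose clients query within $O(T^{-1/4})$ of the global model. If it keeps the $O(T^{-1/2})$ rate, every forward cone symmetric about the previous update has worst-case average $Q=\Omega(T^{-1/2})$. This order is attained, also with stochastic gradients.

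For Lipschitz convex objectives, consider deterministic methods with exact first-order information at the global model. Accuracy $\varepsilon$ requires total turning $\Theta(\varepsilon^{-2/3})$, so the best average $Q$ at the optimal rate is $\Theta(T^{-2/3})$. The upper bound comes from a new method, Sweep Averaging, which also keeps the optimal $O(\varepsilon^{-2})$ query count.

## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly aggregating updates computed by clients [McMahan et al., 2017]. Methods based on sharpness-aware minimization (SAM) evaluate client gradients at perturbed points, so that the loss becomes less sensitive to displacement [Foret et al., 2021, Qu et al., 2022]. FedRSAM [Wen et al., 2026] aims these perturbations at the next aggregation step. It draws them from a cone whose axis is the previous global update.

Wen et al. support this design with two results. First, they bound an aggregation-sensitivity error by a multiple of $Q$, the normalized distance from the perturbation region to the realized update direction. The SAM sphere has $Q=\sqrt2$, and the cone has $Q<\sqrt2$ when consecutive updates are positively aligned. Second, they prove an $O(T^{-1/2})$ non-convex convergence rate.

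These two goals compete. A method that moves along a fixed ray allows $Q=0$, but it cannot optimize. To find how far the first result can be improved while keeping the second, we need to know how much an optimizer must turn. Query lower bounds do not answer this, because a straight segment can hold any number of queries. Our contributions are as follows:

- We show that the sum of $Q$ over training is at least a constant times the total turning of the global trajectory. This holds for every forward region symmetric about the previous update, whatever statistics shape it.
- For smooth non-convex objectives, we determine the trade-off among stationarity, turning and the radius within which clients query, up to constants. The lower bound holds in high dimension and covers randomized methods, including FedRSAM.
- For Lipschitz convex objectives with exact first-order information, we propose Sweep Averaging. It makes $O(\varepsilon^{-2})$ queries and turns by only $O(\varepsilon^{-2/3})$ in total. In high dimension, no deterministic first-order method improves either order.

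## 2 Related Work

**History-Based Perturbations in Federated Learning.** FedLESAM [Fan et al., 2024], FedGloSS [Caldarola et al., 2025] and FedVSSAM [Xiao et al., 2026] use global information from earlier rounds to orient the perturbation. The closest work is Wen et al. [2026], whose Proposition 1 assumes positive alignment and concludes that $Q<\sqrt2$.

**Oracle Lower Bounds.** Nemirovski and Yudin [1983] settled the query complexity of Lipschitz convex minimization. Carmon et al. [2020a] and Arjevani et al. [2023] did so for smooth non-convex problems. From this line we borrow resisting oracles, chain functions, smooth progress indicators and random rotations; see also Woodworth and Srebro [2016]. The $r$-local oracle is that of Carmon et al. [2020b]. Their bound $(R/r)^{2/3}$ counts oracle calls, a different resource from ours.

**Averaging and Trajectory Geometry.** Querying at running averages of an online learner's iterates goes back to Nesterov and Shikhman [2015] and Cutkosky [2019]. We also use online gradient descent [Zinkevich, 2003], level sets of a cutting-plane model [Lemaréchal et al., 1995] and the classical energy argument for Gauss–Seidel relaxation. Total turning is the total curvature of Milnor [1950]. Gupta et al. [2021] study the length of optimization paths, and source seeking with steered vehicles is studied in control [Suttner and Krstic, 2023].

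In contrast to these works, we treat turning as the cost and allow arbitrarily many queries. To our knowledge, no minimax bounds for this cost were known. Each query adds at most $\pi$ to the turning, so our non-convex bound implies the first-order query bound of Carmon et al. [2020a].

## 3 Revisiting Restricted SAM in FL

**FL Problem Setup.** The goal is to minimize $F=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$, with $d\ge2$, starting from $\theta^0=0$. We use two classes:

- $\mathcal F(L,\Delta)$ contains the functions with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$.
- $\mathcal C(G,R)$ contains the convex $G$-Lipschitz functions with a minimizer of norm at most $R$.

Norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line.

An algorithm produces global models $\theta^1,\dots,\theta^T$ and an output $\hat\theta$, which need not be one of them. It is **$r$-local** if $\theta^{t+1}$ depends only on a random seed and the restrictions of the objectives to the balls $B(\theta^s,r)$, $s\le t$. The output may use all $s\le T$. For $r=0$, the algorithm receives a value and a subgradient at each $\theta^s$. In the stochastic case it receives noisy gradients instead.

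Our lower bounds use identical clients and exact information. They therefore hold for every allowed level of noise and heterogeneity.

**Cone Error and Turning.** Let $\hat d_t$ be the unit vector along $\theta^t-\theta^{t-1}$, which we call the heading. A zero step keeps the previous heading, and $\hat d_0$ is any unit vector fixed in advance. We omit the numerical stabilizer that Wen et al. use when normalizing. Define

$$\varphi_t=\angle(\hat d_t,\hat d_{t+1}),\qquad \mathrm{TC}=\sum_{t=0}^{T-1}\varphi_t .$$

For $q\in(0,\pi]$, an algorithm is **$q$-predictable** if every $\varphi_t\le q$. It is **$q$-predictable on average** on a class if $\mathbb E\,\mathrm{TC}\le qT$ on every instance of the class.

Let $\delta$ be a reference perturbation of norm $\rho$, drawn from the region used in round $t$. As in Proposition 1 of Wen et al., write $\delta=s\hat d_t+v$ with $v\perp\hat d_t$. Assume that $s\ge0$ and that the law of $\delta$ is invariant under $v\mapsto-v$. We call such a region a *symmetric forward cone*.

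For a quadratic with Hessian $H$, stepsize $\eta$ and displacement $a=\theta^{t+1}-\theta^t$, their sensitivity bound is $\eta\rho\|Ha\|\|H\|Q_t$, where

$$Q_t=\rho^{-1}\sqrt{\mathbb E_\delta\|\delta-\rho\hat d_{t+1}\|^2}.$$

Thus $Q_t/\sqrt2$ is the ratio of the cone's bound to the sphere's.

**Lemma 1 (Cone error controls turning).** *Every symmetric forward cone has $Q_t\ge\frac{\sqrt2}{\pi}\varphi_t$. The circular cone of half-angle $q\le\pi/2$ has $Q_t\le\varphi_t+q$.*

## 4 Proposed Algorithm and Matching Lower Bounds

We first present Sweep Averaging, which attains the convex limit. We then state the results for both classes.

### 4.1 Method

Let $F$ be convex and $1$-Lipschitz, and place the current solution at the origin. Given a unit vector $e$, call $z(x)=\langle e,x\rangle$ the height of $x$. The inner routine competes with the best point of the disc

$$W=\{w:\ z(w)=1,\ \|w\|\le2\}.$$

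**Sweeping a String.** The server stores $2n+1$ points at equally spaced heights, and the global model repeatedly runs along them. At each site it averages three points: the point just behind, the point ahead left by the previous sweep, and the scaled iterate of an online learner on $W$. The learner gets a small weight $p$.

The first two points supply forward speed, so the learner's fluctuations barely tilt the heading. To reduce an error $E$ by a constant factor, the sweeps cost about $n^2$ in turning and the learner costs about $1/(nE)$. Balancing them gives $E^{-2/3}$.

**Learner Weights.** Consider a walk started at $(n^2,n)$. At $(k,j)$ it dies with probability $\kappa=p/(2+p)$. Otherwise it moves to $(k,j-1)$ or $(k-1,j+1)$, with equal probability. It is absorbed on reaching $k=0$ or $j\in\{0,2n\}$. Let $\pi_{k,j}$ be the probability that it dies at $(k,j)$. These weights do not depend on $F$.

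**Algorithm 1** One stage of Sweep Averaging

**Input:** a point $x^{\rm in}$ of height $b$, an error bound $E$, a width $\omega$.

**Parameters:** $n=\lceil E^{-1/3}\rceil$, $p=64/n^2$, $\eta=256/E$ and $m=\lceil C_*/(n^3E^2)\rceil$, where $C_*$ is a large absolute constant. Put $z_j=b-2\omega+j\omega/n$ and $M_i=1+i(1+p)/m$.

**Initialize:** $w\leftarrow e$ and $x_{0,j}\leftarrow(z_j/b)x^{\rm in}$ for $0\le j\le2n$. The endpoints $x_{k,0}=x_{0,0}$ and $x_{k,2n}=x_{0,2n}$ stay fixed.

**For** each sweep $k=1,\dots,n^2$, and within it each site $j=1,\dots,2n-1$:

1. Set $\xi_0\leftarrow x_{k,j-1}$.
2. For $i=1,\dots,m$:
   - set $\xi_i\leftarrow M_i^{-1}\big(M_{i-1}\xi_{i-1}+(x_{k-1,j+1}+pz_jw)/m\big)$;
   - broadcast $\xi_i$, and aggregate $F(\xi_i)$ and $g_i\in\partial F(\xi_i)$;
   - set $w\leftarrow\Pi_W(w-\eta\,\pi_{k,j}z_j\,g_i/m)$, where $\Pi_W$ is the projection onto $W$.
3. Set $x_{k,j}\leftarrow\xi_m$.

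**Output:** $x_{n^2,n}$.

An outer loop chooses $e$ and the scale of $W$ by projecting onto a level set of the cutting-plane model. It is given in Appendix C.1.

### 4.2 Theoretical Insight

Throughout, $T\ge1$, $q\in(0,\pi]$, and $A=1+qT$ is the turning budget.

**Theorem 1 (Smooth non-convex objectives).** *Let $r\ge0$ and*

$$\mathcal E=\min\left\{\frac{L\Delta}{A},\ \frac{\Delta^2}{A^2r^2}\right\},$$

*where the second term is omitted if $r=0$.*

*(a) Let $d\ge CT\log(2T)$. Suppose a randomized algorithm is $r$-local and $q$-predictable on average on the functions in $\mathcal F(L,\Delta)$ with $\sup\|\nabla F\|\le\sqrt{L\Delta}$. Then one of these functions has $\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\,\mathcal E$.*

*(b) With exact information, a deterministic $r$-local $q$-predictable algorithm achieves $\|\nabla F(\hat\theta)\|^2\le C\mathcal E$ on $\mathcal F(L,\Delta)$.*

*(c) Suppose each round supplies only a conditionally unbiased estimate of $\nabla F(\theta^t)$ with variance at most $\sigma^2$. Then a $q$-predictable algorithm achieves, on $\mathcal F(L,\Delta)$,*

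$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le C\left(\frac{L\Delta}{A}+\sigma\sqrt{\frac{L\Delta}{T}}\right).$$

On the instances in (a), FedRSAM with $K$ local steps of size $\eta_l$ is $r$-local with $r=\rho+K\eta_l\sqrt{L\Delta}$. The parameters in Theorem 2 of Wen et al. give $r=O(T^{-1/2})$. Part (a) thus applies for every server momentum and every rule for building the variance box.

**Theorem 2 (Lipschitz convex objectives).**

*(a) For $F\in\mathcal C(G,R)$ and $0<\varepsilon\le GR$, Sweep Averaging finds an $\varepsilon$-minimizer with $O((GR/\varepsilon)^2)$ exact first-order queries. The polygon through these queries has total turning $O((GR/\varepsilon)^{2/3})$. Consequently, a deterministic $0$-local $q$-predictable algorithm achieves*

$$F(\hat\theta)-\min F\le C\,GR\left(T^{-1/2}+A^{-3/2}\right).$$

*(b) Let $d\ge2T+4$ and $r\le cRA^{-9/2}$. Every deterministic $r$-local algorithm that is $q$-predictable on average on $\mathcal C(G,R)$ has worst-case error at least $c\,GR\,A^{-3/2}$. For $r=0$, the worst-case error is also at least $c\,GR\,T^{-1/2}$, so (a) is tight.*

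Let $\bar Q$ be the supremum, over instances, of $\frac1T\sum_t\mathbb EQ_t$.

**Corollary 1 (The narrowest useful cone).** *Fix $L,\Delta,\sigma,G,R$, let the dimension be as in the lower bounds, and allow any symmetric forward cones.*

*(i) Consider randomized $O(T^{-1/4})$-local algorithms that guarantee $\mathbb E\|\nabla F(\hat\theta)\|^2=O(T^{-1/2})$ on $\mathcal F(L,\Delta)$, for gradient variance at most $\sigma^2$. The least achievable order of $\bar Q$ is $T^{-1/2}$.*

*(ii) Consider deterministic $0$-local algorithms with exact information that guarantee error $O(T^{-1/2})$ on $\mathcal C(G,R)$. The least achievable order of $\bar Q$ is $T^{-2/3}$.*

*In both cases the order can be attained in every round.*

*Proof.* By Lemma 1, $\mathbb E\,\mathrm{TC}\le\pi\bar QT/\sqrt2$. In case (i), Theorem 1(a) forces $A=\Omega(T^{1/2})$. In case (ii), Theorem 2(b) forces $A=\Omega(T^{1/3})$. For attainment, use Theorem 1(c) with $q=T^{-1/2}$ and a uniformly random iterate as output, or Theorem 2(a) with $q=T^{-2/3}$. The circular cone of half-angle $q$ then has $Q_t\le2q$. ∎

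**Limitations.** The lower bounds concern the factor $Q_t$ in the sensitivity bound, not the realized loss increase. This factor is scale-free, so short and long steps count equally. The every-round upper bounds use very short steps at corners and are meant as benchmarks. The convex lower bound requires determinism and a small radius, namely $r=O(T^{-3/2})$ at the critical budget. We do not determine the randomized convex or smooth convex exponents.

## 5 Conclusion

A cone centered on the previous global update is only as accurate as the global trajectory is straight. Under the locality conditions of Corollary 1, the factor $Q<\sqrt2$ of Wen et al. can be reduced to order $T^{-1/2}$ while keeping their non-convex rate, and no further. For deterministic first-order Lipschitz convex optimization the limit is $T^{-2/3}$, and it is reached by averaging each sweep with the previous one.

## A Geometric Preliminaries

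*Proof of Lemma 1.* Symmetry gives $\mathbb E\delta=\rho\alpha\hat d_t$ with $\alpha\in[0,1]$. Hence $Q_t^2=2-2\alpha\cos\varphi_t$. If $\varphi_t\le\pi/2$, this is at least $4\sin^2(\varphi_t/2)\ge4\varphi_t^2/\pi^2$. Otherwise it is at least $2\ge2\varphi_t^2/\pi^2$. The second claim is the triangle inequality. ∎

The total turning of a polygon is the sum of the angles between the directions of successive nonzero edges.

**Lemma 2 (Milnor).** *Deleting vertices of a polygon does not increase its total turning.*

*Proof.* Deleting an end vertex can only remove an angle. Deleting an interior vertex replaces two edges by their sum. This sum is zero, or its direction lies on a shortest arc between the two directions. The triangle inequality on the sphere gives the claim. ∎

**Lemma 3 (Rounding corners).** *Suppose a procedure adaptively chooses points $x_0=0,x_1,\dots,x_J$ whose polygon has total turning at most $B$. A $q$-predictable algorithm can visit them in order, using nonzero steps, within $3J+(B+\pi)/q$ rounds.*

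*Proof.* Discard immediate repetitions. Let $\alpha_i$ be the angle at $x_i$, with $\alpha_0=\pi$. Inductively, suppose that for $i\ge1$ the heading on arrival at $x_i$ is within $q$ of the incoming edge.

Rotate the heading to the direction of $x_{i+1}-x_i$ using at most $\lceil\alpha_i/q\rceil+1$ short steps, and then step to $x_{i+1}$. If the short steps are small enough, the last heading is within $q$ of that direction. This takes at most $\alpha_i/q+3$ rounds. Sum over $i$. Any unused rounds continue in a straight line. ∎

## B Proof of Theorem 1

The hard function reveals a new direction only near a grid with three values per coordinate. A path that visits many well-separated points of this grid must keep turning.

### B.1 The hard function

Fix smooth functions $w,h,\gamma:\mathbb R\to\mathbb R$ with the following properties.

- $w(0)=0$, $w'(y)=y$ for $y\le1$, and $w'(y)=y-30$ for $y\ge2$. On $[1,2]$, $w'\le2$ and $w'$ has exactly one zero $y_*$, which is simple.
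- $h\ge0$ is supported in $[-2,4]$. Also $h'\ge0$ on $(-\infty,2]$, $h'=3$ on $[-1,2]$, and $h'\ge-20$ everywhere.
- $\gamma$ is nonincreasing, equals $1$ on $(-\infty,0]$ and equals $0$ on $[1,\infty)$.

Put $Z=\{0,y_*,30\}$. Then

$$|w'(y)|\ge c\operatorname{dist}(y,Z),\qquad w'(y)-h'(y)\le-1\quad\text{for }y\le6. \tag{1}$$

The second inequality is checked separately on $(-\infty,-1]$, $[-1,2]$ and $[2,6]$.

Let $u_1,\dots,u_n$ be orthonormal and write $y_j=\langle u_j,x\rangle$. Let $a,b\ge1$ be constants chosen below. Set $\psi(x)=\|x\|^2/2$ for $\|x\|\le2b\sqrt n$, and $\psi(x)=2b\sqrt n\|x\|-2b^2n$ otherwise. For $0\le k\le n$, define

$$U_k=\sum_{j\le k}\Big(w(y_j)-\frac{y_j^2}{2}\Big),\qquad D_k=\|x+\nabla U_k\|^2=\|x\|^2+\sum_{j\le k}\big(w'(y_j)^2-y_j^2\big),$$

$$H_k=\sum_{j\le k}\gamma\Big(\sum_{i<j}(6-y_i)_+^2\Big)h(y_j),\qquad P_k=U_k-\gamma\Big(\frac{D_k}{a^2}-1\Big)H_k,$$

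$$f_k=\psi+\gamma\Big(\frac{\|x\|^2}{b^2n}-1\Big)P_k .$$

Define also the gate

$$\mathcal G_k=\{x:\ \|x\|^2\le2b^2n,\ \ D_k(x)\le2a^2,\ \ y_i\ge5\text{ for all }i\le k\}.$$

Both $f_k$ and $\mathcal G_k$ depend on the frame only through $u_1,\dots,u_k$.

**Lemma 4 (Gated chain).** *There are absolute constants $a,b,C_0$ for which the following hold.*

1. *$f_n\in\mathcal F(C_0,C_0n)$ and $\|\nabla f_n\|\le C_0\sqrt n$.*
2. *If $\|\nabla f_n(x)\|<1$, then $\|x\|<b\sqrt n$ and $y_n\ge6$.*
3. *Let $k<n$ and $|y_j|\le1$ for all $j>k$. Then $f_n(x)=f_{k+1}(x)$. If also $x\notin\mathcal G_k$, then $f_n(x)=f_k(x)$.*

*Proof.* The function $\sum_{i<j}(6-y_i)_+^2$ has a $2$-Lipschitz gradient. That gradient has norm at most $2$ wherever the function is at most $1$. So each summand of $H_n$ is bounded and has a bounded Lipschitz gradient, with absolute constants.

The $j$-th summand is supported in $\{y_j\le4,\ y_i\ge5\text{ for }i<j\}$. These sets are at mutual distance at least $1$, so the same bounds hold for $H_n$.

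Since $w''$ and $(w'^2)''$ are bounded, $\|\nabla D_n\|\le C\sqrt{D_n}$ and $\|\nabla^2D_n\|\le C$. Hence $\gamma(D_n/a^2-1)H_n$ is bounded and has a Lipschitz gradient of norm at most $C_1$, uniformly in $a\ge1$. Set $a=C_1+1$.

Since $w'(y)-y$ is bounded, $\nabla P_n$ is $C$-Lipschitz with norm at most $C\sqrt n$. Thus $|P_n|\le Cbn$ on the support of the radial cutoff. That cutoff has gradient $O(1/(b\sqrt n))$ and Hessian $O(1/(b^2n))$. By the product rule, $f_n-\psi$ has a $C$-Lipschitz gradient of norm at most $C_2\sqrt n$, uniformly in $b\ge1$. Also $|f_n-\psi|\le Cbn$. Set $b=C_2+1$. This proves claim 1.

For claim 2, if $\|x\|\ge b\sqrt n$ then $\|\nabla f_n(x)\|\ge(b-C_2)\sqrt n\ge1$. Now let $\|x\|<b\sqrt n$ and $y_n<6$. If $D_n(x)\ge a^2$, then $\|\nabla f_n(x)\|\ge a-C_1=1$.

Otherwise $f_n=\|x\|^2/2+U_n-H_n$ near $x$. Let $j$ be the first index with $y_j<6$. Earlier summands of $H_n$ do not depend on $y_j$, the $j$-th has derivative $h'(y_j)$, and later ones are nondecreasing in $y_j$. By (1),

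$$\langle u_j,\nabla f_n(x)\rangle\le w'(y_j)-h'(y_j)\le-1 .$$

For claim 3, the indices $j>k$ contribute nothing to $U_n(x)$ or $D_n(x)$. The summands $j\ge k+2$ of $H_n$ vanish because $y_{k+1}\le1$. Outside $\mathcal G_k$, summand $k+1$ vanishes or is multiplied by a zero cutoff. ∎

### B.2 Lower bound

First consider a $\frac12$-local algorithm run on $f_n$, with a uniformly random orthonormal frame. Assume $\mathbb E\,\mathrm{TC}\le qT$, and write $\theta^{T+1}=\hat\theta$.

**Directions are found only at gates.** Simulate the algorithm with a counter $k$, initially $0$. In round $t$, if $k<n$ and $B(\theta^t,\frac12)$ meets $\mathcal G_k$, record $p_k=\theta^t$ and increase $k$ by one. Then answer with $f_k$.

Let $k_t$ be the counter before round $t$. Let $\mathcal H$ be the event that $|\langle u_j,\theta^t\rangle|\le\frac12$ whenever $t\le T+1$, $j>k_t$ and $\|\theta^t\|\le2b\sqrt n$.

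Fix $t$ and $j$. The event $\{k_t<j\}$, and $\theta^t$ on this event, are determined by the seed and $u_1,\dots,u_{j-1}$. Given these, $u_j$ is uniform on the unit sphere of their orthogonal complement. By the standard spherical cap bound, the pair $(t,j)$ violates $\mathcal H$ with probability at most $2\exp(-(d-n)/(32b^2n))$. Thus $\Pr(\mathcal H)\ge3/4$ when $d\ge Cn\log(2nT)$.

On $\mathcal H$, the simulation equals the true run. For $\|\theta^t\|\le2b\sqrt n$ this follows from Lemma 4(3). For larger $\theta^t$, every $f_k$ equals $\psi$ on the ball.

Suppose $\mathcal H$ holds and $\|\nabla f_n(\hat\theta)\|<1$. Lemma 4(2) then forces $k_{T+1}=n$. So the trajectory visits $p_0,\dots,p_{n-1}$ in order by round $T$.

**Visiting the gates forces turning.** We have $\langle u_i,p_k\rangle\ge4.5$ for $i\le k$, and $|\langle u_i,p_k\rangle|\le0.5$ for $i>k$. Therefore $\|p_k-p_l\|\ge4\sqrt{|k-l|}$. By (1) and the bound on $D_k$ in $\mathcal G_k$, each $p_k$ lies within an absolute constant $C_3$ of the grid $\{\sum_jz_ju_j:z_j\in Z\}$.

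Let $s=\lceil100C_3^2\rceil$. Take grid points within $C_3$ of $p_k,p_{k+s},p_{k+2s},p_{k+3s}$, and let $v_1,v_2,v_3$ be the unit directions of their successive differences. Since $|Z|=3$, no coordinate can strictly increase three times or strictly decrease three times. So for each $j$ there is $i\in\{2,3\}$ with $|\langle u_j,v_i-v_1\rangle|\ge|\langle u_j,v_1\rangle|$. Summing squares gives

$$\|v_2-v_1\|^2+\|v_3-v_1\|^2\ge1 .$$

Each true chord direction differs from the corresponding $v_i$ by at most $2\cdot2C_3/(4\sqrt s)\le1/10$. Hence two of the three true chords make an angle of at least $1/\sqrt2-1/5>1/2$. The polygon through the four points therefore turns by at least $1/2$. Lemma 2 gives

$$\mathrm{TC}\ge\tfrac12\left\lfloor\frac{n-1}{3s}\right\rfloor .$$

Choose $n=3s\lceil8A\rceil+1$, so that the right side is at least $4A$. By Markov's inequality, $\Pr(\mathrm{TC}\ge4A)\le1/4$. Hence $\|\nabla f_n(\hat\theta)\|\ge1$ with probability at least $1/2$. Some fixed frame therefore has $\mathbb E\|\nabla f_n(\hat\theta)\|^2\ge1/2$.

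**Scaling.** Put

$$F(x)=\frac{\Delta}{C_0n}f_n(x/\lambda),\qquad\lambda=\max\left\{\sqrt{\frac{\Delta}{nL}},\ 2r\right\}.$$

Then $F\in\mathcal F(L,\Delta)$ and $\|\nabla F\|\le\sqrt{L\Delta}$. An $r$-local algorithm for $F$ is $\frac12$-local for $f_n$, with the same angles. Thus

$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge\frac{\Delta^2}{2C_0^2n^2\lambda^2}\ge c\,\mathcal E .$$

Since $n\le CT$, the stated dimension suffices. This proves (a). ∎

### B.3 Upper bounds

**Part (b).** By Lemma 3, we can make $J=\lfloor qT/(4\pi)\rfloor$ arbitrary moves, and $J+1\ge cA$. Gradient descent with stepsize $1/L$ finds a point with $\|\nabla F\|^2\le2L\Delta/(J+1)$.

For $r>0$, we may instead move each time to a minimizer of $F$ on the current ball. Let $\varepsilon$ be the least gradient norm in the $J+1$ observed balls. If $\varepsilon>0$, unit-speed gradient flow shows that the minimum over each ball is at least $\varepsilon r$ below the value at its center. Hence $(J+1)\varepsilon r\le\Delta$. Use whichever method has the better guarantee.

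**Part (c).** Let $m=\lceil\pi/q\rceil$, and divide time into epochs of $2m$ rounds. Epoch $j$ starts at $x_j$.

1. In its first $m$ rounds, take short straight steps and average the gradient estimates to obtain $g$.
2. In the next $m$ rounds, rotate the heading to the direction of $-g$. These steps are short, except for the last, which is $-\eta g$. If $g=0$, take short straight steps instead.

Let the short steps of an epoch have total length at most $\tau$. For $\eta\le1/(6L)$,

$$x_{j+1}=x_j-\eta\big(\nabla F(x_j)+\zeta_j+b_j\big),$$

where $\zeta_j$ is conditionally centered, $\mathbb E\|\zeta_j\|^2\le\sigma^2/m$ and $\|b_j\|\le2\tau/\eta$. As in Ghadimi and Lan [2013], smoothness and Young's inequality give

$$\mathbb EF(x_{j+1})\le\mathbb EF(x_j)-\frac\eta2\mathbb E\|\nabla F(x_j)\|^2+\frac{3L\eta^2\sigma^2}{2m}+\frac{8\tau^2}{\eta}.$$

Sum over $J=\lceil T/(2m)\rceil$ epochs, completing the last one for the analysis. Take $\eta=\min\{1/(6L),\sqrt{\Delta m/(LJ\sigma^2)}\}$ and $\tau$ small. The average of $\mathbb E\|\nabla F(x_j)\|^2$ is then at most $C\big(L\Delta/J+\sigma\sqrt{L\Delta/(mJ)}\big)$.

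Here $J\ge cA$ and $mJ\ge T/2$. Every model in epoch $j$ is within $\tau$ of $x_j$, and each epoch contains at most a fraction $2/J$ of the $T$ rounds. This proves (c). ∎

## C Proof of Theorem 2

### C.1 Upper bound

Normalize $G=1$. Let $\widehat F$ be the maximum of the affine minorants $F(\xi)+\langle g,\cdot-\xi\rangle$ over all queries made so far. It is convex and $1$-Lipschitz, satisfies $\widehat F\le F$, and equals $F$ at queried points.

Joining two pieces of a trajectory adds at most $2\pi$ to the turning. The bounds below absorb this cost.

**Lemma 5 (Competing with a disc).** *Let $y$ be a queried point, let $e$ be a unit vector, and let $0<\varepsilon\le s$. Put $W=\{w:\langle e,w-y\rangle=s,\ \|w-y\|\le2s\}$. With $O((s/\varepsilon)^2)$ queries and total turning $O((s/\varepsilon)^{2/3})$, one can find a queried point $\bar x$ and $b\in[3/4,1]$ such that*

$$F(\bar x)-F(y)\le b\Big(\min_W\widehat F-F(y)\Big)+\varepsilon,$$

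*where $\widehat F$ is the model at the end of the call.*

*Proof.* Translate and rescale so that $y=0$, $F(0)=0$ and $s=1$. Let $w^*$ minimize the final model on $W$, and put $\phi=\widehat F(w^*)$, so that $|\phi|\le2$. Define the convex function

$$\operatorname{err}(x)=F(x)-\phi z(x).$$

The quantities $w^*$ and $\phi$ appear only in the analysis.

A query $\xi$ with subgradient $g$ gives the affine minorant $l(x)=\operatorname{err}(\xi)+\langle g-\phi e,x-\xi\rangle$ of $\operatorname{err}$. It satisfies $l(0)\le0$ and $l(w^*)\le\widehat F(w^*)-\phi=0$. Therefore

$$l(zw)\le z\langle g,w-w^*\rangle\qquad(w\in W,\ 0\le z\le1). \tag{2}$$

We analyze one run of Algorithm 1. Assume that $x^{\rm in}\in\operatorname{conv}(\{0\}\cup W)$, that $\operatorname{err}(x^{\rm in})\le E$ with $0<E\le24$, and that $2\omega\le b$. All generated points stay in this convex hull, so they have norm at most $2$.

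Write $w_i$ for the learner's iterate used to form $\xi_i$, and $\bar w$ for its average at the current site. Since $M_m=2+p$,

$$(2+p)x_{k,j}=x_{k,j-1}+x_{k-1,j+1}+pz_j\bar w. \tag{3}$$

By induction $z(x_{k,j})=z_j$, so the output has height $b-\omega$.

*Step 1: the error falls to $E/8$.* Apply the minorant at $\xi_i$ to the convex combination defining $\xi_i$. By (2),

$$M_i\operatorname{err}(\xi_i)\le M_{i-1}\operatorname{err}(\xi_{i-1})+\frac1m\operatorname{err}(x_{k-1,j+1})+\frac{pz_j}{m}\langle g_i,w_i-w^*\rangle .$$

Summing over $i$ and dividing by $2+p$ gives

$$\operatorname{err}(x_{k,j})\le\frac{1-\kappa}{2}\big(\operatorname{err}(x_{k,j-1})+\operatorname{err}(x_{k-1,j+1})\big)+\frac{\kappa z_j}{m}\sum_i\langle g_i,w_i-w^*\rangle .$$

By convexity, the initial points and the endpoints have error at most $E$. Unrolling along the walk of Section 4.1 gives

$$\operatorname{err}(x_{n^2,n})\le E\Pr(\text{absorbed})+\sum_{\text{queries}}\alpha\,\langle g,w-w^*\rangle, \tag{4}$$

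where a query at site $(k,j)$ has weight $\alpha=\pi_{k,j}z_j/m$.

Without absorption, the number $\tau$ of moves before death has mean $2/p=n^2/32$. Reaching $k=0$ requires $\tau\ge n^2$, which has probability at most $1/32$. The coordinate $j$ is a simple random walk independent of $\tau$. By Kolmogorov's maximal inequality, it reaches $\{0,2n\}$ with probability at most $\mathbb E\tau/n^2=1/32$. So the first term of (4) is at most $E/16$.

A site determines the number $t$ of moves needed to reach it. Each atom of a $\mathrm{Binomial}(t,\frac12)$ law is at most $(t+1)^{-1/2}$. Hence

$$\sum_{k,j}\pi_{k,j}^2\le\sum_{t\ge0}\frac{\kappa^2(1-\kappa)^{2t}}{\sqrt{t+1}}\le C\kappa^{3/2}\le Cn^{-3},$$

where the series is bounded by splitting it at $t=1/\kappa$. Thus $\sum\alpha^2\le C/(n^3m)$, and also $\sum\alpha\le1$.

Since $\operatorname{diam}W\le4$, the usual telescoping bound for projected online gradient descent gives

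$$\sum\alpha\langle g,w-w^*\rangle\le\frac8\eta+\frac\eta2\sum\alpha^2\le\frac E{16}$$

for large enough $C_*$. The output therefore has error at most $E/8$. The stage makes at most $2n^3m=O(E^{-2})$ queries. The learner's total path length is at most $\eta\sum\alpha\le256/E$.

*Step 2: turning within sites.* Put $\lambda=\omega/n$ and

$$V_i=mM_{i-1}M_i(\xi_i-\xi_{i-1})=M_{i-1}\big(x_{k-1,j+1}+pz_jw_i-(1+p)\xi_{i-1}\big).$$

Substituting the update for $\xi_i$ gives

$$V_{i+1}-V_i=M_i\,pz_j(w_{i+1}-w_i).$$

These differences have height zero, so $z(V_i)=z(V_1)=(2+p)\lambda$ for all $i$. Step $i$ thus points along $v_i=V_i/((2+p)\lambda)$, which has height $1$, and

$$\|v_{i+1}-v_i\|\le\frac p\lambda\|w_{i+1}-w_i\|.$$

The angle between two vectors of height $1$ is at most their distance, because the segment joining them avoids the open unit ball.

The normalized chord $(x_{k,j}-x_{k,j-1})/\lambda$ is a convex combination of the $v_i$ at that site. Its distance from each of them is at most $\sum_i\|v_{i+1}-v_i\|$. At a junction between sites, compare the two adjacent steps through the two chords. This bounds the turning of the stage by

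$$2\pi n^2+\frac{3p}{\lambda}\cdot\frac{256}{E}+\frac1\lambda\sum_k\sum_{j=1}^{2n-2}\|x_{k,j+1}-2x_{k,j}+x_{k,j-1}\|. \tag{5}$$

The first term pays for returning to the bottom of the string.

*Step 3: the string stays nearly straight.* Define

$$\bar x_{k,j}=\tfrac12(x_{k,j-1}+x_{k-1,j+1}),\qquad a_{k,j}=x_{k,j}-\bar x_{k,j},\qquad o_{k,j}=x_{k-1,j}-\bar x_{k,j}.$$

By (3), $\|a_{k,j}\|\le4\kappa\le2p$.

Consider the energy $\sum_j\|x_j-x_{j-1}\|^2$ of the currently stored string. Updating site $(k,j)$ changes it by $2\|a_{k,j}\|^2-2\|o_{k,j}\|^2$. The initial string is straight and equally spaced, so it minimizes the energy for its endpoints. The total change is therefore nonnegative, which gives

$$\sum\|o_{k,j}\|^2\le\sum\|a_{k,j}\|^2 .$$

There are at most $2n^3$ updates. By Cauchy–Schwarz, both $\sum\|o_{k,j}\|$ and $\sum\|a_{k,j}\|$ are at most $4n^3p$. Moreover,

$$x_{k,j+1}-2x_{k,j}+x_{k,j-1}=a_{k,j+1}-o_{k,j+1}-2a_{k,j}.$$

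The double sum in (5) is thus at most $16n^3p=O(n)$. The stage turns by

$$O\left(\frac{n^2}{\omega}+\frac1{n\omega E}\right)=O\left(\frac{E^{-2/3}}{\omega}\right).$$

*Step 4: chaining stages.* Start from $e$, which has height $1$ and $\operatorname{err}(e)\le3$. Let $I$ be the least integer with $8^I\varepsilon\ge3$. For $i=I,\dots,1$, run a stage with $E=8^i\varepsilon$ and $\omega=2^{-i-2}$, feeding each output into the next stage.

The widths sum to at most $1/4$. So the assumptions on each stage hold, and the final height is at least $3/4$. The final error is at most $\varepsilon$. The queries sum to $O(\varepsilon^{-2})$, and the turning sums to $O(\sum_i2^i4^{-i}\varepsilon^{-2/3})=O(\varepsilon^{-2/3})$. ∎

**Lemma 6 (Descent or certificate).** *Let $0<\varepsilon\le R$, and let $y$ be a queried point within $3R$ of a minimizer. With $O((R/\varepsilon)^2)$ queries and turning $O((R/\varepsilon)^{2/3})$, one can find a queried point $y'$ with $F(y')\le F(y)-\varepsilon/4$, or certify that $F(y)-\min F<\varepsilon$.*

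*Proof.* Let $\mathcal K=\{\widehat F\le F(y)-\varepsilon\}$ and $s=\operatorname{dist}(y,\mathcal K)$, with $s=\infty$ if $\mathcal K$ is empty. Then $s\ge\varepsilon$. If $s>3R$, the minimizer lies outside $\mathcal K$, which gives the certificate.

Otherwise let $e$ point from $y$ to its projection on $\mathcal K$. Then $\mathcal K\subseteq\{x:\langle e,x-y\rangle\ge s\}$, and this remains true as the model grows. Apply Lemma 5 with accuracy $\varepsilon/8$.

Suppose the updated $\mathcal K$ contains a point $x$ with $\|x-y\|\le2s$. The segment from $y$ to $x$ meets $W$ at least halfway along. Convexity gives $\min_W\widehat F\le F(y)-\varepsilon/2$. Hence

$$F(\bar x)\le F(y)-\tfrac38\varepsilon+\tfrac18\varepsilon=F(y)-\varepsilon/4 .$$

So each call gives the required descent or more than doubles $s$. Repeat until descent occurs or $s>3R$. The costs form geometric series. ∎

*Proof of Theorem 2(a).* Replace $F$ by $\frac12(F+\operatorname{dist}(\cdot,B(0,R)))$. The new function is $1$-Lipschitz, keeps the minimizers in $B(0,R)$, and has at least half the original suboptimality at every point. Any point whose new value is at most the new value at the origin has norm at most $2R$. Lemma 6 therefore applies throughout a descent from $0$.

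The initial gap is at most $R$. For $\varepsilon'=R/2,R/4,\dots$, apply Lemma 6 repeatedly until it certifies a gap below $\varepsilon'$. Each level starts with gap at most $2\varepsilon'$, so it needs at most nine applications. Stop after the first level with $\varepsilon'\le\varepsilon/2$. Summing the geometric costs proves the first claim.

By Lemma 3, $C\big((R/\varepsilon)^2+(R/\varepsilon)^{2/3}/q\big)$ rounds suffice for a $q$-predictable implementation. Solving for $\varepsilon$ gives error $CR(T^{-1/2}+(qT)^{-3/2})$. If this exceeds $R$, output the origin. ∎

### C.2 Lower bound

The adversary hides each new direction in an affine piece that is tilted along the algorithm's recent motion. To get past this piece, the algorithm must travel a fixed distance or turn toward the new direction.

We construct a function $f\in\mathcal C(2,1)$. The general case follows by taking $F(x)=\frac{GR}2f(x/R)$. For $r=0$, the oracle returns the subgradient of least norm, which is determined by any neighborhood of the query.

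Append $\theta^{T+1}=\hat\theta$ to the trajectory, so that the turning is at most $qT+\pi$. Set

$$M=\lceil qT\rceil+5,\quad n=2^{12}M^3,\quad\ell=M^{-1/2},\quad\mu=\frac1{8\sqrt n},\quad\nu=\frac\mu n .$$

We assume $r\le\nu/4=2^{-23}M^{-9/2}$, which follows from the hypothesis on $r$.

**Construction.** Round $0$ opens a phase with axis $e=\hat d_0$. Round $t$ opens a new phase, with axis $\hat d_t$, whenever $\langle\hat d_t,e\rangle<1/2$ for the current axis $e$.

Start with $f(x)=\|x\|-1$ and depth $D=0$. In each round $t=0,\dots,T+1$:

1. If $t$ opens a phase, increase $D$ by $\mu\ell^2/2$.
2. If $\|\theta^t\|\le2$ and $f(\theta^t)<\frac\mu2\|\theta^t\|^2-D$, increase $D$ by $\nu$ and replace $f$ by $\max\{f,g\}$, where
$$g(x)=-\langle u,x\rangle+\frac\mu2\|x\|^2-D+\beta(x),\qquad\beta(x)=\mu\ell\langle e,x-\theta^t\rangle-\frac\mu2\|x-\theta^t\|^2 .$$
Here $u$ is a unit vector orthogonal to $\hat d_0,\theta^0,\dots,\theta^t$ and to all earlier choices of $u$. It exists because $d\ge2T+4$.
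3. Answer with the current $f$.

Stop early if $n$ pieces have been added. Each piece $g$ is affine, with gradient $-u+\mu(\theta^t+\ell e)$ of norm at most $1+3\mu\le2$. Also $\beta\le\mu\ell^2/2\le D$ everywhere.

**Consistency.** Let $D_s$ be the depth after round $s$. If $\|\theta^s\|\le2$, then from that round on,

$$f(\theta^s)\ge\frac\mu2\|\theta^s\|^2-D_s. \tag{6}$$

We claim that a piece added in round $t>s$ satisfies $g(\theta^s)\le f(\theta^s)-\nu$, where $f$ is the function before the addition. Recall that $\langle u,\theta^s\rangle=0$. There are three cases.

- If $\|\theta^s\|\le2$ and $s$ is in the current phase, then $\langle e,\theta^s-\theta^t\rangle\le0$. So $\beta(\theta^s)\le0$, and the claim follows from (6) and $D_t\ge D_s+\nu$.
- If $\|\theta^s\|\le2$ and $s$ is in an earlier phase, use (6), $\beta\le\mu\ell^2/2$ and $D_t\ge D_s+\mu\ell^2/2+\nu$.
- If $\|\theta^s\|>2$, then $g(0)\le0$ gives $g(\theta^s)\le3\mu\|\theta^s\|\le\|\theta^s\|-1-\nu$.

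Both $f$ and $g$ are $2$-Lipschitz, so the new piece leaves $f$ unchanged on $B(\theta^s,\nu/4)$. At every moment, the trajectory so far is therefore the algorithm's true trajectory on the current $f$.

**The optimal value.** Let $x^\circ=\frac1{2\sqrt n}\sum u$, summed over the pieces added so far. Then $\|x^\circ\|\le1/2$. Every piece has $g(x^\circ)\le-4\mu+\mu/8$, and $\|x^\circ\|-1\le-1/2$. Hence

$$\min f\le-3\mu. \tag{7}$$

Since $f\ge\|x\|-1$, its minimizers lie in the unit ball. So the current $f$ always belongs to $\mathcal C(2,1)$, and the turning so far is at most $qT+\pi\le M-1$.

Each phase after the first requires turning more than $\pi/3>1$ since the previous phase opened. There are thus at most $M$ phases.

**Counting pieces.** Consider consecutive pieces added in the same phase, in rounds $t<t'$. Let $\Lambda$ be the path length from $\theta^t$ to $\theta^{t'}$. Then $\langle e,\theta^{t'}-\theta^t\rangle\ge\Lambda/2$.

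Suppose first that $\Lambda>\ell/2$. Then $\langle e,\theta\rangle$ advances by more than $\ell/4$. This coordinate is nondecreasing during the phase, and it lies in $[-2,2]$ whenever a piece is added. So each phase has at most $16/\ell=16\sqrt M$ such pairs.

Suppose instead that $\Lambda\le\ell/2$. Let $g,u,\beta$ belong to the piece from round $t$. The test in round $t'$ gives $g(\theta^{t'})<\frac\mu2\|\theta^{t'}\|^2-D_t$. Therefore

$$\langle u,\theta^{t'}-\theta^t\rangle>\beta(\theta^{t'})\ge\frac{\mu\ell\Lambda}2-\frac{\mu\Lambda^2}2\ge\frac{\mu\ell\Lambda}4 .$$

Some heading between these rounds has $u$-component above $\mu\ell/4$, whereas $\langle u,\hat d_t\rangle=0$. So $\varphi_t+\dots+\varphi_{t'-1}\ge\mu\ell/4$. These index intervals are disjoint. The number of such pairs is thus at most

$$\frac{4M}{\mu\ell}=32M^{3/2}\sqrt n=\frac n2 .$$

Adding the first piece of each phase, the total number of pieces is at most $M+16M^{3/2}+n/2<n$. The construction never stops early, and its final depth is at most $M\mu\ell^2/2+n\nu=3\mu/2$.

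If $\|\hat\theta\|\le2$, then (6) gives $f(\hat\theta)\ge-3\mu/2$. Otherwise $f(\hat\theta)>1$. Together with (7),

$$f(\hat\theta)-\min f\ge\mu=\frac{M^{-3/2}}{512}\ge cA^{-3/2}.$$

**The classical term.** For $r=0$, run the same construction with $\ell=0$ and $n=T+3$, defining $\mu$ and $\nu$ from $n$ as before. At most $T+2<n$ pieces are added, and the final depth is at most $\mu$. By (6) and (7), the error is at least $\mu=1/(8\sqrt{T+3})$. This recovers the bound of Nemirovski and Yudin [1983] and completes the proof. ∎
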